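# Multi-Armed Bandits with Betting When Only the Total Payoff Is Seen

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit problem with betting, a learner spreads $K$ coins over the arms in each of $T$ rounds. Regret $\mathcal O(K+\ln T)$ is attainable when every played arm reports its own reward. We ask what happens when the learner sees only its total payoff, and find that the answer is set by the roughness of the best arm's reward distribution. The optimal coefficient of $\ln T$ can be of order $K^\alpha$ for any $\alpha\in[0,1]$, and a single algorithm attains regret $\mathcal O(K+K^\alpha\ln T)$ without knowing $\alpha$. We characterize when the additive bound survives and when splitting the coins gains at most a constant factor. For discrete-continuous mixtures we compute the exact limit of the coefficient as $K$ grows.

## 1. Introduction

A gambler faces $N$ slot machines and must place $K$ coins in every round. A machine holding $m$ coins draws one reward and pays $m$ times that amount. Niculescu-Mizil (2009) introduced this game and showed that splitting the coins reduces the regret from $\mathcal O(K\ln T)$ to $\mathcal O(K+\ln T)$. The reason is that one coin teaches as much about a machine as $K$ coins do.

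This argument needs an itemized account of the winnings. Suppose instead that all machines pay into one tray, as when an investor sees the return of a portfolio but not of its holdings. Is it still possible to explore with small bets?

If rewards are 0 or 1 it is, since for $K\ge3$ a bet of $K-1$ coins on one machine and one coin on another reveals both rewards. In general, however, the fluctuations of the large bet mask the small one. Moving a fraction $\varepsilon$ of the stake off the best machine costs about $\varepsilon K$ and shifts the payoff per coin by about $\varepsilon$. What matters is how visible such a shift is. Our results give the following orders, whatever the distributions of the other machines.

| Reward distribution of the best machine | Optimal coefficient of $\ln T$ |
|---|---|
| has an atom, or is supported on the Cantor set | $\Theta(1)$ |
| has density $\alpha x^{\alpha-1}$ on $[0,1]$, with $0<\alpha<1$ | $\Theta(K^\alpha)$ |
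| has a density of bounded variation | $\Theta(K)$ |

The gambler is not told which case holds. Our algorithm learns the fine structure of the best machine while exploiting it, and uses this knowledge to shrink its exploratory bets. That learning adds only $\mathcal O(K)$ to the regret in all three cases.

## 2. Related work

For one coin, Lai and Robbins (1985) found the optimal coefficient of $\ln T$ in parametric models, and Auer et al. (2002) gave finite-time bounds for UCB1. For arbitrary bounded rewards the optimal coefficient is due to Burnetas and Katehakis (1996) and Honda and Takemura (2010). Chen and Li (2023) study a divisible stake whose noise scales with a prescribed power of the bet. As in Niculescu-Mizil (2009), each arm's reward is observed separately.

Our game is a linear bandit with parameter noise, for which Ezer et al. (2026) prove variance-dependent $\sqrt T$ bounds. Variances cannot explain the table, since a uniform law and a two-point law can share their mean and variance. Graves and Lai (1997) express optimal coefficients in structured problems through a variational formula, which does not by itself show how they scale with $K$. The best logarithmic bound we know of for our game is the $\mathcal O(K\ln T)$ obtained by never splitting the coins.

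Reading discrete values off a sum is the subject of coin weighing (Erdős & Rényi, 1963). That singular densities make shifts easier to detect is classical (Ibragimov & Has'minskii, 1981). We take the Gaussian-smoothed score and Fisher information from the work of Gupta et al. (2022) on location estimation with known noise. The same quantity underlies the MMSE dimension of Wu and Verdú (2011). Our algorithms also use successive elimination (Even-Dar et al., 2006), median-of-means estimates (as in Bubeck et al., 2013), and standard supermartingale tests.

## 3. Main Results

There are $N\ge2$ arms and $K\ge2$ coins. The rewards $r_i(t)\in[0,1]$ are independent across arms and rounds, with unknown laws $P_i$ and means $\mu_i$. An *instance* $P=(P_1,\dots,P_N)$ is any such family with a unique best arm. For the analysis, label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_N$. Put $\Delta_i=\mu_1-\mu_i$ and $\Delta=\Delta_2$, and write $r_i$ for a generic reward of arm $i$.

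In round $t$ the learner chooses nonnegative integers $b_i(t)$ with sum $K$ and observes only $\sum_i b_i(t)r_i(t)$. Its regret is
$$R_T(P)=\mathbb E\sum_{t\le T}\sum_i b_i(t)\Delta_i .$$
A strategy may depend on $N$, $K$ and $T$. For a given $K$, it is *consistent* if $R_T=o(T^\beta)$ on every instance and for every $\beta>0$. The optimal coefficient of $\ln T$ is
$$\kappa_K(P)=\inf_{\text{consistent strategies}}\ \liminf_{T\to\infty}\frac{R_T(P)}{\ln T}.$$
All our upper bounds on $\kappa_K$ also hold with $\limsup$, for strategies that do not know $P$.

Throughout, $Z$ is a standard normal variable independent of everything else. Let $f_\sigma$ be the density of $r_1+\sigma Z$, and define
$$J(\sigma)=\int\frac{(f_\sigma')^2}{f_\sigma},\qquad \rho(\sigma)=\sigma^2J(\sigma),\qquad 0<\sigma\le1 .$$
We call $\rho(\sigma)$ the *roughness* of the best arm at scale $\sigma$. Fisher information decreases under convolution and is at least the inverse variance. Hence $J$ is nonincreasing and
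$$1/2\le J(\sigma)\le\sigma^{-2}.$$

The algorithm reads small bets through decoders. Let $1\le m\le K$ and $V\ge1$ be integers, let $\varepsilon=m/K$, and let $\varphi$ be a polynomial with rational coefficients. The triple $(m,V,\varphi)$ is an *$\eta$-decoder* for a law $Q$ if, for $r\sim Q$ and every $x\in[0,1]$,
$$\big|\mathbb E\,\varphi((1-\varepsilon)r+\varepsilon x)-x\big|\le\eta,\qquad \mathbb E\,\varphi((1-\varepsilon)r+\varepsilon x)^2\le V .$$
Its *price* is $mV$ and its *size* is $\max_{[0,1]}(|\varphi|+|\varphi'|)$. The *trivial decoder* $(K,1,y\mapsto y)$ works for every law and has price $K$ and size 2. Ties between decoders are broken by a fixed enumeration.

**Algorithm 1.** Start with an arbitrary leader $c$. In epoch $j=0,1,2,\dots$, put $S=S_j=2^{2^j}$, and let $B$ be the least odd integer that is at least $8\ln(NS^{12})$.

- **Phase 1.** Bet all coins on $c$ for $S^5$ rounds. Let $\hat P$ be the empirical law of these rewards.
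- **Phase 2.** Set $A=[N]$. For $\eta=1/2,1/4,\dots,1/S$:
  1. Choose a cheapest $\eta$-decoder $(m,V,\varphi)$ for $\hat P$ among those of size at most $S$.
  2. For each $i\in A$, bet $m$ coins on $i$ and $K-m$ on $c$ for $B$ blocks of $8V/\eta^2$ rounds. Let $\hat\mu_i$ be the median of the block averages of $\varphi(\text{payoff}/K)$. For $i=c$, use the trivial decoder instead.
  3. Delete from $A$ every $i$ with $\hat\mu_i<\max_{i'\in A}\hat\mu_{i'}-6\eta$.
- Let the next leader be any arm of $A$.

In the theorems we assume $\mu_1<1$. Constants never depend on $K$ or $T$.

**Theorem 1 (power laws).** *Let $0\le\alpha\le1$.*

*(a) If $\rho(\sigma)=\Theta(\sigma^\alpha)$ on $(0,1]$, then Algorithm 1 has $R_T=\mathcal O(K+K^\alpha\ln T)$, uniformly in $K$ and $T$. The bound with $\alpha=1$ holds on every instance.*

*(b) If $\rho(\sigma)=\mathcal O(\sigma^\alpha)$, then $\kappa_K(P)=\Omega(K^\alpha)$.*

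The additive $K$ is also necessary. For some labeling of the arms, the first round alone costs at least $K\Delta/2$.

**Theorem 2 (the two extremes).**

*(a) If $\inf_\sigma\rho(\sigma)>0$, then Algorithm 1 has regret $\mathcal O(K+\ln T)$. If $\inf_\sigma\rho(\sigma)=0$ and some suboptimal arm has a density, then $\sup_K\kappa_K(P)=\infty$.*

*(b) If $\rho(\sigma)=\mathcal O(\sigma)$, then $\kappa_K(P)=\Theta(K)$. Otherwise $\kappa_K(P)=o(K)$.*

The least mean squared error in estimating $r_1$ from $r_1+\sigma Z$ equals $\sigma^2(1-\rho(\sigma))$. So (a) says that the additive bound survives for every choice of the other arms exactly when the best arm has upper MMSE dimension below 1.

For laws with no regular scaling, put $G(L)=\sup\{\sigma J(\sigma):\min(1,1/L)\le\sigma\le1\}$.

**Theorem 3 (arbitrary laws).** *Fix $P_1$ and the means, with $\mu_2>0$. Let $\kappa_K^*$ be the supremum of $\kappa_K(P)$ over laws of the other arms with these means. There are constants $C,C_0$, depending only on $N$ and the means, such that with $\ell=C_0\sqrt{\ln K}$,*
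$$\frac{K}{C\,\ell\,G(K\ell)}\le\kappa_K^*\le\frac{C\,\ell\,K}{G(K/\ell)} .$$

Finally, let $D_i\in(0,\infty)$ be the infimum of $\mathrm{KL}(P_i,Q)$ over laws $Q$ on $[0,1]$ with mean above $\mu_1$. The optimal coefficient of $\ln T$ for a single coin is $\sum_{i\ge2}\Delta_i/D_i$.

**Theorem 4 (exact constant).** *Suppose that the atoms of $P_1$ have total mass $a$ and that the rest of $P_1$ is absolutely continuous. Then, with $1/0=\infty$,*
$$\lim_{K\to\infty}\kappa_K(P)=\frac1a\sum_{i\ge2}\frac{\Delta_i}{D_i}.$$

**Proof:**

We first bound the regret of Algorithm 1 by the price of decoders, then construct cheap decoders, then derive a general lower bound. The theorems are deduced afterwards.

### Regret of Algorithm 1

Let $\eta_0=\Delta/48$. Let $\pi(S)\le K$ be the least price of an $\eta_0$-decoder for $P_1$ of size at most $S$. We claim that, with $C$ depending only on $N$ and $\Delta$,
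$$R_T\le CK+C\sum_{j:\,S_j\le T}2^j\,\pi(S_j).\tag{1}$$

Fix an epoch and condition on the past. The empirical law of $n$ samples is at Kolmogorov distance more than $\gamma$ from the true law with probability at most $2e^{-2n\gamma^2}$ (Massart, 1990). So $\hat P$ is within $S^{-2}$ of $P_c$, except with probability $2e^{-2S}$.

Suppose it is, and let $\varphi$ have size at most $S$. Then $|\varphi'|\le S$ and $|(\varphi^2)'|\le S^2$. By integration by parts, exchanging $\hat P$ and $P_c$ changes the two expectations in the definition of a decoder by at most $1/S$ and $1$. Therefore:

$(*)$ *An $\eta$-decoder $(m,V,\varphi)$ of size at most $S$ for one of these laws gives an $(\eta+1/S)$-decoder $(m,2V,\varphi)$ for the other.*

Since the arms are independent, each block average for arm $i$ has bias at most $2\eta$ and variance at most $\eta^2/4$. By Chebyshev's inequality it is within $3\eta$ of $\mu_i$ with probability at least $3/4$. By Hoeffding's inequality, $|\hat\mu_i-\mu_i|\le3\eta$ except with probability $e^{-B/8}\le1/(NS^{12})$.

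Call the epoch *good* if the Kolmogorov bound holds and all its estimates have this accuracy. There are at most $NS$ estimates, so epoch $j$ is bad with probability at most
$$p_j=2e^{-2S_j}+S_j^{-11}.$$
In a good epoch, arm 1 is never deleted, and every other arm is deleted once $12\eta<\Delta$. In particular, suboptimal arms belong to $A$ only at stages with $\eta\ge\Delta/24$.

A cheapest decoder has $V\le S^2$, so an epoch lasts at most $S^5+11NBS^4\le CS^5$ rounds. Let $j_0$ be the first index with $S_{j_0}>12/\Delta$. The epochs up to $j_0$ cost $\mathcal O(K)$. The later epochs $j$ for which $j-1$ or $j$ is bad cost, in expectation, at most
$$CK\sum_{j\ge1}(p_{j-1}+p_j)\,S_{j-1}^{10}=\mathcal O(K).$$

Now let $j>j_0$, with epochs $j-1$ and $j$ both good. The leader is arm 1, so Phase 1 costs nothing. We have $S_j=S_{j-1}^2\ge48/\Delta$, so $\eta_0+1/S_j\le\Delta/24$. By $(*)$, the decoder chosen at any stage $\eta\ge\Delta/24$ has price at most $2\pi(S_j)$. The number of coins bet on suboptimal arms in Phase 2 is thus at most
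$$NB\sum_{\eta\ge\Delta/24}\frac{16\,\pi(S_j)}{\eta^2}\le C\,2^j\pi(S_j).$$
This phase starts by time $T$ only if $S_j\le T$. This proves (1).

Since $\sum_{j:S_j\le T}2^j\le2\log_2T$, the regret is $\mathcal O(K+K\ln T)$ on every instance, and the algorithm is consistent. The function $\pi(S)$ is nonincreasing and integer-valued, so it eventually equals its limit $\pi(\infty)$. Hence
$$\kappa_K(P)\le C\,\pi(\infty).\tag{2}$$

### Cheap decoders

**Lemma 1.** *Let $\sigma\in(0,1]$, and let $n\ge1$ be an integer with $J(\sigma/2)\le2^nJ(\sigma)$. If $K\ge16\sqrt n/(\eta_0\sigma)$ and $S\ge10^4\sqrt n/(\eta_0\sigma^4)$, then*
$$\pi(S)\le\frac{128\sqrt n}{\eta_0}\cdot\frac{K}{\sigma J(\sigma)} .$$

*Proof.* Divide $[\sigma^2/4,\sigma^2]$ into $n$ intervals of length $\tau^2=3\sigma^2/(4n)$, and note that $\tau\ge\sigma/(2\sqrt n)$. One of these intervals, $[u^2,v^2]$, satisfies $J(u)\le2J(v)$. Write $J=J(v)\ge J(\sigma)$ and define
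$$s=-f_v'/f_v,\qquad \Phi(y)=\mathbb E\,s(y+vZ),\qquad \psi(h)=\mathbb E\,\Phi(r_1+h)=\int s(y)f_v(y-h)\,dy .$$
Since $v^2s(y)=y-\mathbb E[r_1\mid r_1+vZ=y]$, we have $|s(y)|\le(|y|+1)/v^2$. This justifies the differentiations below.

*The mean is almost linear.* We have $\psi(0)=0$ and $\psi'(0)=J$. Let $k$ be the $\mathcal N(0,\tau^2)$ density, so that $f_v''=f_u'*k'$. For independent $X\sim f_u$ and $W\sim k$,
$$\psi''(h)=\mathbb E\left[s(X+W)\,\frac{f_u'(X)}{f_u(X)}\,\frac{k'(W-h)}{k(W)}\right].$$
For $0\le h\le\tau$,
$$\int\frac{k'(w-h)^2}{k(w)}\,dw=e^{h^2/\tau^2}\,\frac{\tau^2+h^2}{\tau^4}\le\frac{2e}{\tau^2}.$$
Cauchy–Schwarz gives $|\psi''(h)|\le\sqrt{J\cdot J(u)\cdot2e/\tau^2}\le4J/\tau$. Hence
$$|\psi(h)-Jh|\le2Jh^2/\tau\qquad(0\le h\le\tau).\tag{3}$$

*The second moment is small.* A change of variables gives $\Phi(y+h)=\mathbb E[s(y+vZ)\,e^{hZ/v-h^2/(2v^2)}]$. By Cauchy–Schwarz, $\Phi(y+h)^2\le e^{h^2/v^2}\,\mathbb E\,s(y+vZ)^2$. As $\tau\le v$,
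$$\mathbb E\,\Phi(r_1+h)^2\le eJ\qquad(0\le h\le\tau).\tag{4}$$

*The decoder.* By assumption $\eta_0\tau K\ge8$. Put $m=\lfloor\eta_0\tau K/8\rfloor$, $\varepsilon=m/K$ and $h_0=\varepsilon/(1-\varepsilon)$. Then $\eta_0\tau/16\le h_0\le\eta_0\tau/4$. Set
$$\varphi(y)=\frac{\Phi(y/(1-\varepsilon))}{h_0J},\qquad V=\left\lceil\frac3{h_0^2J}\right\rceil .$$
At $y=(1-\varepsilon)r_1+\varepsilon x$, the argument of $\Phi$ is $r_1+h_0x$. By (3) the bias is at most $2h_0/\tau\le\eta_0/2$. By (4) the second moment is at most $e/(h_0^2J)<V$. Since $h_0^2J\le\tau^2/v^2\le1$,
$$mV\le h_0K\cdot\frac4{h_0^2J}\le\frac{128\sqrt n\,K}{\eta_0\,\sigma J(\sigma)} .$$

For $y\in[0,2]$, the $L^2$ norm of $s(y+vZ)$ is at most $4/v^2$. Also $\Phi'(y)=\mathbb E[Zs(y+vZ)]/v$. So $|\Phi|$ and $|\Phi'|$ are at most $4/v^3$ on $[0,2]$, and $\varphi$ has size at most $12/(v^3h_0J)\le6144\sqrt n/(\eta_0\sigma^4)$. The bounds on bias, second moment and size all have slack. We may therefore replace $\varphi$ by a rational polynomial close to it in $C^1[0,1]$. □

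### A general lower bound

Let $H$ be the Hellinger distance, with $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le\int|p-q|\le2$. We apply it to random variables through their laws. It is a weakly lower semicontinuous metric, it satisfies data processing, and $H^2$ is jointly convex. Since $\|(\sqrt{f_\sigma})'\|_2=\sqrt{J(\sigma)}/2$,
$$H(r_1+\sigma Z,\ r_1+\sigma Z+h)\le|h|\sqrt{J(\sigma)}/2 .\tag{5}$$

For $0<\lambda<1$, Cauchy–Schwarz gives $(\sqrt p+\sqrt q)^2\le\frac{(1-\lambda)p+\lambda q}{\lambda(1-\lambda)}$. Bounding KL by the $\chi^2$ divergence, we obtain
$$\mathrm{KL}\big(p,(1-\lambda)p+\lambda q\big)\le\lambda^2\int\frac{(p-q)^2}{(1-\lambda)p+\lambda q}\le\frac{H^2(p,q)}{1-\lambda}.\tag{6}$$

Suppose $P'$ differs from $P$ only in an arm $i\ge2$, whose mean is raised above $\mu_1$. Let $I(b)$ be the KL divergence between the laws of the payoff of bet $b$ under $P$ and $P'$. Every consistent strategy satisfies
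$$\liminf_{T\to\infty}\frac1{\ln T}\,\mathbb E_P\sum_{t\le T}I(b(t))\ge1 .\tag{7}$$
Indeed, by the chain rule the expected sum is the divergence $\mathcal D$ between the two laws of the history. Let $E$ be the event that at most half of all coins go to arm 1. The Bretagnolle–Huber inequality gives $\mathbb P_P(E)+\mathbb P_{P'}(E^c)\ge e^{-\mathcal D}/2$. Thus $R_T(P)+R_T(P')=\Omega(Te^{-\mathcal D})$, and consistency yields (7).

**Lemma 2.** *Let $i\ge2$, and let $X\in[0,1]$ be independent of the rewards, with mean $(1+\mu_1)/2$. Suppose $\Gamma\ge2$ and*
$$H^2(r_1+hr_i,\ r_1+hX)\le\Gamma h\qquad\text{for all }h\in[1/K,1].$$
*Then $\kappa_K(P)\ge\Delta(1-\mu_1)K/(8\Gamma)$.*

*Proof.* Put $1-\lambda=(1-\mu_1)/4$ and $P_i'=(1-\lambda)P_i+\lambda\,\mathrm{law}(X)$. The mean of $P_i'$ exceeds $\mu_1$.

Consider a bet with $m=K-b_1$ coins off arm 1. Let $p$ be the law of its payoff, and let $q$ be that law with $r_i$ replaced by $X$. We claim that $H^2(p,q)\le2\Gamma m/K$. This is immediate if $b_i=0$ or $m>K/2$. Otherwise $h=b_i/b_1$ lies in $[1/K,2m/K]$, and the claim follows from the hypothesis because the remaining arms only add independent noise.

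By (6), $I(b)\le8\Gamma m/((1-\mu_1)K)$. The expected number of coins bet off arm 1 is at most $R_T/\Delta$. Now apply (7). □

### Proof of Theorem 1

(a) The case $\alpha=1$ was shown after (1). For $\alpha<1$, the hypothesis bounds $J(\sigma/2)/J(\sigma)$, so one value of $n$ serves in Lemma 1 for all $\sigma$. Take
$$\sigma=\frac{16\sqrt n}{\eta_0}\max\{K^{-1},S^{-1/4}\}.$$
If $\sigma\le1$, Lemma 1 gives $\pi(S)=\mathcal O(K\sigma^{1-\alpha})$. If $\sigma>1$, the same follows from $\pi(S)\le K$. Thus
$$\pi(S)=\mathcal O\big(K^\alpha+KS^{-(1-\alpha)/4}\big).$$
Insert this in (1) and use $\sum_j2^jS_j^{-(1-\alpha)/4}<\infty$.

(b) For $\alpha=0$, use Lemma 2 with $\Gamma=2K$. For $\alpha>0$, define
$$\omega(h)=\sup_{|u|\le h}H(r_1,r_1+u).$$
Passing from $\sigma Z$ to $2\sigma Z$ adds an independent shift of variance $3\sigma^2$. So (5) and convexity give $H^2(r_1+\sigma Z,r_1+2\sigma Z)\le\rho(\sigma)$. Telescoping and lower semicontinuity give $H(r_1,r_1+hZ)\le\sum_{l\ge1}\sqrt{\rho(2^{-l}h)}$. By the triangle inequality and (5),
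$$\omega(h)\le2\sum_{l\ge0}\sqrt{\rho(2^{-l}h)}=\mathcal O(h^{\alpha/2}).$$
By convexity, $H(r_1+hr_i,r_1+hX)\le\omega(h)$ for every $X$ as in Lemma 2. That lemma therefore applies with $\Gamma=\mathcal O(K^{1-\alpha})$.

### Proof of Theorem 2

(a) Since $\rho\le1$, the first statement is Theorem 1(a) with $\alpha=0$.

For the second, let $r_i$ have a density, let $X$ be uniform on $[\mu_1,1]$, and fix $\zeta\in(0,1)$. Translation is continuous in $L^1$. So there is $\theta>0$ such that, for all $\theta'\le\theta$, adding $\theta'Z$ moves each of $r_i$ and $X$ by at most $\zeta$ in Hellinger distance.

Take a sequence of scales $\sigma$ with $\rho(\sigma)\to0$. Necessarily $\sigma\to0$. Put $K=\lfloor\theta/\sigma\rfloor$, so that eventually $\theta/2\le K\sigma\le\theta$. For $1/K\le h\le1/(\zeta^2K)$ we have $\sigma/h\le\theta$. Adding $\sigma Z$ to both variables, and then using (5) and convexity,
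$$H(r_1+hr_i,\ r_1+hX)\le2\zeta+\frac{h\sqrt{J(\sigma)}}2\le2\zeta+\frac{\sqrt{\rho(\sigma)}}{\zeta^2\theta}\le3\zeta$$
far enough along the sequence. For larger $h$ we have $H^2\le2\le2\zeta^2Kh$. So Lemma 2 eventually applies with $\Gamma=9\zeta^2K$, and it gives $\kappa_K\ge\Delta(1-\mu_1)/(72\zeta^2)$. As $\zeta$ is arbitrary, $\kappa_K$ is unbounded.

(b) The first statement is Theorem 1 with $\alpha=1$. Otherwise, for every $M$ there is $\sigma$ with $\sigma J(\sigma)\ge M$. As long as $J(\sigma/2)>8J(\sigma)$, replace $\sigma$ by $\sigma/2$. Each replacement increases $\sigma J(\sigma)$ and more than doubles $\rho(\sigma)$. Since $\rho\le1$, the process stops. Lemma 1 with $n=3$, together with (2), gives $\limsup_K\kappa_K/K=\mathcal O(1/M)$. Let $M\to\infty$.

### Proof of Theorem 3

Put $d=\min\{\mu_2,(1-\mu_1)/2\}$ and $C_0=\max\{48/\eta_0,\,2/d\}$.

For the upper bound, let $\ell/K\le\sigma\le1$. Then $J(\sigma/2)\le4K^2\le8K^2J(\sigma)$. So Lemma 1 applies with $n=\lceil\log_2(8K^2)\rceil\le9\ln K$, and it gives $\pi(\infty)\le8\ell K/(\sigma J(\sigma))$. Optimize over $\sigma$ and use (2). If $\ell>K$, use $\pi(\infty)\le K$ and $G(K/\ell)=J(1)\le1$ instead.

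For the lower bound, let $W$ be $Z/\ell$ clipped to $[-d,d]$. Give $r_2$ the law of $\mu_2+W$, and give $X$ the law of $(1+\mu_1)/2+W$. Clipping occurs with probability at most $2/K^2\le1/K$, so undoing it moves each law by at most $\sqrt{2/K}$ in Hellinger distance. By (5), for $h\in[1/K,1]$,
$$H^2(r_1+hr_2,\ r_1+hX)\le\frac{16}K+\frac{h^2J(h/\ell)}2\le16h+\frac{h\,\ell\,G(K\ell)}2 .$$
Since $G\ge1/2$ and $\ell\ge1$, Lemma 2 applies with $\Gamma=33\,\ell\,G(K\ell)$.

### Proof of Theorem 4

*Lower bound.* For each $i\ge2$, choose $P_i'$ with mean above $\mu_1$ and with $d_i=\mathrm{KL}(P_i,P_i')$ arbitrarily close to $D_i$. Mixing in a little of $P_i$ does not increase the divergence, so we may take $P_i'=(1-\lambda)P_i+\lambda Q$ with $\lambda<1$.

By data processing, $I(b)\le d_i$ for every bet. Now suppose $b_1\ge K/2$. Conditioning on whether $r_1$ is an atom, and using convexity and (6),
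$$I(b)\le a\,d_i+\frac{\omega_{\rm ac}(2b_i/K)^2}{1-\lambda}.$$
Here $\omega_{\rm ac}$ is the modulus $\omega$ of the normalized absolutely continuous part of $P_1$, taken to be zero if $a=1$. It tends to zero at zero.

Use the first bound when $b_i\ge\sqrt K$ and the second when $1\le b_i<\sqrt K$. This gives $I(b)\le(a+\xi_K)\,d_i\,b_i$ whenever $b_1\ge K/2$, with $\xi_K\to0$. The expected number of rounds with $b_1<K/2$ is at most $2R_T/(K\Delta)$. If $n_i$ is the expected number of coins bet on arm $i$, then (7) yields
$$(1-o(1))\ln T\le(a+\xi_K)\,d_i\,n_i+\frac{2d_iR_T}{K\Delta}.$$
Multiplying by $\Delta_i/d_i$ and summing over $i$,
$$\sum_{i\ge2}\frac{\Delta_i}{d_i}\le\Big(a+\xi_K+\frac{2N}{K\Delta}\Big)\kappa_K(P).$$
Let $K\to\infty$ and then $d_i\to D_i$.

*Upper bound.* Assume $a>0$. Put $\varepsilon=1/K$ and $\Lambda=\lceil\ln T\rceil$. Enumerate the rational polynomials that are positive on $[0,1]$ as $g_1,g_2,\dots$. We use the following strategy, which knows $T$ but not $P$.

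1. Bet all coins on each arm for $\lceil\sqrt\Lambda\rceil$ rounds. Let $c$ be the arm with the best average.
2. Bet all coins on $c$ for $\Lambda^2$ rounds. Let $\mathcal U$ be the set of laws on $[0,1]$ within Kolmogorov distance $\Lambda^{-1/2}$ of the empirical law of these rewards. Call $g$ *safe* if $\mathbb E\,g((1-\varepsilon)r+\varepsilon x)\le1$ for all independent random $r,x\in[0,1]$ with $\mathrm{law}(r)\in\mathcal U$ and $\mathbb Ex\ge\mathbb Er$.
3. Test each $i\ne c$ by betting one coin on $i$ and $K-1$ on $c$, for at most $\Lambda^2$ rounds. The test stops and succeeds once, for some safe $g\in\{g_1,\dots,g_\Lambda\}$, the product of the values $g(\text{payoff}/K)$ in this test reaches $\Lambda T$.
4. If all tests succeed, bet everything on $c$ from then on. Otherwise run UCB1 afresh, without splitting the coins.

We have $P_c\notin\mathcal U$ with probability at most $2/T^2$. If $P_c\in\mathcal U$ and $c$ is suboptimal, each safe product in the test of the best arm is a nonnegative supermartingale started at 1. By the maximal inequality and a union bound, that test succeeds with probability at most $1/T$. Steps 1–3 last $\mathcal O(\Lambda^2)$ rounds, so the strategy is consistent.

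Next we construct a good test function for each arm $i\ge2$ of $P$. Honda and Takemura (2010) show that, for $\mu_1<1$,
$$D_i=\max_{0\le\lambda\le1/(1-\mu_1)}\mathbb E\ln\big(1+\lambda(\mu_1-r_i)\big).$$
Fix a small $\zeta>0$. By concavity, there is $0\le\lambda<1/(1-\mu_1)$ for which $w(x)=1+\lambda(\mu_1-x)$ satisfies $\mathbb E\ln w(r_i)\ge D_i-\zeta$. This $w$ is positive on $[0,1]$. Choose a finite set $F$ of atoms of $P_1$ with mass $a'\ge a-\zeta$.

For large $K$, the intervals $(1-\varepsilon)z+[0,\varepsilon]$, $z\in F$, are more than $2\varepsilon$ apart. Define a continuous function $\bar g$ by $\bar g((1-\varepsilon)z+\varepsilon x)=w(x)$ on these intervals, by $\bar g=1$ at distance at least $\varepsilon$ from all of them, and by linear interpolation in between.

Let $y=(1-\varepsilon)r_1+\varepsilon x$. Then $\bar g(y)=w(x)$ if $r_1\in F$, and $\bar g(y)=1$ if $\mathrm{dist}(r_1,F)\ge4\varepsilon$. The probability of the remaining case tends to zero as $K\to\infty$, and $\bar g$ stays between positive constants that do not depend on $K$. So for large $K$ and all $x\in[0,1]$,
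$$\mathbb E\,\bar g(y)\le1+\zeta+a'\lambda(\mu_1-x),\qquad\mathbb E\ln\bar g(y)\ge a'\ln w(x)-\zeta .$$

Fix such a $K$ and a rational polynomial $g$ with $(1-2\zeta)\bar g\le g\le(1-\zeta)\bar g$, and let $T\to\infty$. Suppose $c=1$ and $P_1\in\mathcal U$. Every law in $\mathcal U$ is then within $2\Lambda^{-1/2}$ of $P_1$, so the expectations in the definition of safety are at most $1-\zeta^2+o(1)$. For large $T$, therefore, $g$ is safe and is among $g_1,\dots,g_\Lambda$.

In the test of arm $i$, the logarithm of the product for $g$ is a random walk with bounded steps and drift at least
$$\delta_i=(a-\zeta)(D_i-\zeta)-\zeta+\ln(1-2\zeta)>0 .$$
By Wald's identity the test lasts at most $(1+o(1))\ln T/\delta_i$ rounds in expectation, at cost $\Delta_i$ per round. By Markov's inequality it fails with probability $\mathcal O(1/\Lambda)$, so the fallback to UCB1 contributes $o(\ln T)$.

All other costs are $o(\ln T)$ as well. Step 1 lasts $\mathcal O(\sqrt\Lambda)$ rounds. A wrong commitment and the event $P_c\notin\mathcal U$ have probability $\mathcal O(1/T)$. Finally, $c\ne1$ has probability at most $Ne^{-\Delta^2\sqrt\Lambda/2}$, and apart from a wrong commitment it costs $\mathcal O(K\Lambda^2)$ in expectation.

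Thus $\kappa_K(P)\le\sum_{i\ge2}\Delta_i/\delta_i$ for all large $K$. Letting $\zeta\to0$ completes the proof. ■

### The examples in the table

Let $Y=r_1+\sigma Z$, and let $U$ be independent of $Y$ with $|U|\le M\sigma$. By (5), convexity and data processing, every Borel set $E$ satisfies
$$\rho(\sigma)\ge\frac4{M^2}\Big(\sqrt{\mathbb P(Y\in E)}-\sqrt{\mathbb P(Y+U\in E)}\Big)^2 .\tag{8}$$

If $r_1$ has a density $p$ and $k$ is the density of $\sigma Z$, then $2f_\sigma'(y)=\int k'(w)\,(p(y-w)-p(y+w))\,dw$. Cauchy–Schwarz gives
$$f_\sigma'(y)^2\le f_\sigma(y)\int\frac{k'(w)^2}{k(w)}\Big(\sqrt{p(y-w)}-\sqrt{p(y+w)}\Big)^2dw .$$
Dividing by $f_\sigma(y)$ and integrating,
$$\rho(\sigma)\le\mathbb E\big[Z^2\,\omega(2\sigma|Z|)^2\big].\tag{9}$$
Since $\sigma^2/2\le\rho(\sigma)\le1$, only small $\sigma$ needs checking.

*An atom at $z$.* Use (8) with $E=[z-\sigma,z+\sigma]$ and $U=2\sigma$. The two probabilities tend to the mass of the atom times $\mathbb P(|Z|\le1)$ and $\mathbb P(|Z+2|\le1)$. These limits differ, so $\inf\rho>0$.

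*Support in the middle-thirds Cantor set.* Let $E$ be the $\sigma$-neighborhood of that set, and let $U$ be uniform on $[0,M\sigma]$. Then $\mathbb P(Y\in E)>2/3$. Any interval of length $M\sigma$ meets $E$ in measure $\mathcal O(M^{\log_32}\sigma)$. So $\mathbb P(Y+U\in E)<1/3$ for a large constant $M$, and again $\inf\rho>0$.

*Density $\alpha x^{\alpha-1}$.* The density decreases on $(0,\infty)$, so a shift by $h$ moves it by at most $2h^\alpha$ in $L^1$. Then (9) gives $\rho=\mathcal O(\sigma^\alpha)$. In (8), take $E=(-\infty,0]$ and $U=\sigma$. The two probabilities are asymptotic to $\sigma^\alpha\,\mathbb EZ_+^\alpha$ and $\sigma^\alpha\,\mathbb E(Z-1)_+^\alpha$, so $\rho=\Theta(\sigma^\alpha)$.

*A density of bounded variation.* Here $\omega(h)^2=\mathcal O(h)$, so (9) gives $\rho=\mathcal O(\sigma)$.

Theorem 1 now gives all three rows of the table.

## 4. Conclusions

When only the total payoff is reported, the value of splitting the coins depends on how well the best arm's reward masks a small bet. Atoms and Cantor-type supports preserve the $\mathcal O(K+\ln T)$ guarantee of itemized feedback. Densities of bounded variation force a coefficient of order $K$ on $\ln T$, and power singularities produce every exponent in between. For a discrete-continuous mixture with atomic mass $a$, the limiting coefficient is exactly $1/a$ times that of a single coin.

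We treated $N$ and the gaps as constants, assumed that the total is observed exactly, and did not address the computational cost of finding decoders. Two mathematical questions remain open. One is whether the $\sqrt{\ln K}$ factors in Theorem 3 can be removed with a finer measure of roughness. The other is when $\kappa_K$ stays bounded if the best arm has $\inf\rho=0$ and every arm's law is singular.

## References

Auer, P., Cesa-Bianchi, N., & Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning, 47*, 235–256.

Bubeck, S., Cesa-Bianchi, N., & Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory, 59*, 7711–7717.

Burnetas, A. N., & Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics, 17*, 122–142.

Chen, N., & Li, W. (2023). Allocating divisible resources on arms with unknown and random rewards. *COLT*. arXiv:2306.16578.

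Erdős, P., & Rényi, A. (1963). On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci., 8*, 229–243.

Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research, 7*, 1079–1105.

Ezer, D., Peled-Cohen, A., & Mansour, Y. (2026). Stochastic linear bandits with parameter noise. arXiv:2601.23164.

Graves, T. L., & Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization, 35*, 715–743.

Gupta, S., Lee, J. C. H., Price, E., & Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *NeurIPS*. arXiv:2206.02348.

Honda, J., & Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 67–79.

Ibragimov, I. A., & Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. Springer.

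Lai, T. L., & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics, 6*, 4–22.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability, 18*, 1269–1283.

Niculescu-Mizil, A. (2009). Multi-armed bandits with betting. *Workshop on On-line Learning with Limited Feedback*.

Wu, Y., & Verdú, S. (2011). MMSE dimension. *IEEE Transactions on Information Theory, 57*, 4857–4879.
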